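Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# STOCHASTIC APPROXIMATION OF OPTIMAL ORDER FOR A NONDEGENERATE GLOBAL MINIMUM IN HILBERT SPACE

**Abstract.** A multiextremal functional on a separable Hilbert space is measured with independent, identically distributed errors of arbitrary law. We construct one search process that converges almost surely to the global minimizer whenever the minimum is well separated and the functional is continuous there. Suppose also that the functional is strongly convex and has Hölder smoothness $\beta\ge2$ near the minimizer, and that the first $d$ vectors of a given basis approximate the minimizer to order $d^{-s}$. Then the error after $n$ measurements is almost surely $O(n^{-s(\beta-1)/(2\beta s+2\beta-2)})$. The process uses neither $\beta$, nor $s$, nor any constant of the problem, and no logarithmic factor is lost. For normal errors, every procedure has, on some functional of this class, an error of at least this order for all large $n$, almost surely.

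**1°.** Let $f$ be a real Borel functional on a real, separable, infinite-dimensional Hilbert space $H$. It may have any number of local extrema. We assume that $f$ is continuous at a point $X^*$ and that

$$\inf_{\|X-X^*\|\ge\varepsilon}f(X)>f(X^*)\qquad\text{for every }\varepsilon>0. \tag{1}$$

A measurement at $X$ returns $f(X)+y$. The errors $y$ of successive measurements are independent of one another and of the randomization used in the search. Their common law is unknown and arbitrary; it need not have a density or any moments.

These assumptions suffice for convergence. For the rate we require that, in some ball $U$ centred at $X^*$, the functional be $\ell=\lceil\beta\rceil-1$ times Fréchet differentiable, where $\beta\ge2$, and that for $X,X'\in U$

$$\|f^{(\ell)}(X)-f^{(\ell)}(X')\|\le L\|X-X'\|^{\beta-\ell}, \tag{2}$$

$$(\nabla f(X)-\nabla f(X'),X-X')\ge m\|X-X'\|^2,\qquad m>0. \tag{3}$$

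Derivatives are measured in the operator norm. For a twice continuously differentiable functional, (2) and (3) with $\beta=2$ say only that $f''(X^*)$ is bounded below by a positive multiple of the identity.

In infinite dimension the rate also depends on the position of $X^*$. Fix a sequence of orthonormal bases of $H$, numbered $b=1,2,\dots$; they may all coincide. Call a sequence $t_d$ *regular* if, for some $\lambda\in(0,1)$,

$$1\ge t_1\ge t_2\ge\dots,\qquad t_d\to0,\qquad t_{2d}\ge\lambda t_d>0. \tag{4}$$

The condition on $X^*$ is that, for a regular sequence and for at least one of the bases,

$$\|X^*-P_dX^*\|=O(t_d), \tag{5}$$

where $P_d$ is the projection onto the first $d$ vectors of that basis. Put

$$\gamma=\frac{\beta-1}{2\beta},\qquad \rho_n=\min_{d\ge1}\Big[\Big(\frac{d^2}{n}\Big)^{\gamma}+t_d\Big]. \tag{6}$$

We show that, when $t_d$ decreases at least as fast as some power of $d$, the best possible almost sure order of the error is $\rho_n$. One process attains it for all $\beta$, all such $t_d$ and all error laws at once.

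The problem was considered by Vaisbord and Yudin $^{(1)}$. Besides (1), they assume bounded first and second derivatives on all of $H$, and impose further conditions at infinity, on the gradient and on the errors. They also require random directions that are correlated, with fixed probability, with the unknown gradient. They obtain $P(\|X_n-X^*\|<\varepsilon)>1-\varepsilon$ for large $n$, for a process whose parameter depends on $\varepsilon$, and give no rate.

Almost sure convergence of random search in noise has since become classical; see the survey $^{(2)}$. Part (a) of Theorem 1 below is a result of that type. Rates for blind random search in finite dimension with sub-Gaussian errors are obtained in $^{(3)}$. The Kiefer–Wolfowitz procedure was extended to $H$ in $^{(4)}$, and methods in $H$ based on directional derivatives or on particle systems are studied in $^{(5,6)}$.

The closest quantitative results concern strongly convex functions on $\mathbb R^d$. The exponent $\gamma$ is due to Polyak and Tsybakov $^{(7)}$. The order $(d^2/n)^{2\gamma}$ for the mean error in the value of the function was attained in $^{(8)}$, and proved optimal for $\beta>2$ in $^{(9,10)}$. These methods are tuned to a known dimension, a known $\beta$ and known constants. We know of no earlier determination of the exact order in infinite dimension.

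In our setting both the working dimension and the difference increment are unknown. Dividing the measurements among all their possible values would lose a power of $\ln n$. We avoid this loss because a choice of these parameters can be *tested* on very few random directions, whereas *using* it takes $d$ directions.

**2°.** The search proceeds in stages $k=2,3,\dots$. In stage $k$ put

$$T=2^k,\qquad M_0=T/k^{10},\qquad R=k^3,$$

and let $I$ be the set of numbers $2^{-i}$ lying in $[T^{-1/3},1/k]$. Three operations are used, each time with fresh measurements.

*Comparison.* For $M>0$, measure $\lceil M\rceil$ times at each of the points $X$ and $X'$, and form the $\lceil M\rceil$ paired differences. Their lower median is denoted by $\operatorname{med}_M(X,X')$. For earlier use of medians against symmetric noise in gradient-free methods, see $^{(11)}$.

*Difference quotient.* Fix an odd, $2\pi$-periodic, infinitely differentiable function $2\sum_{j\ge1}a_j\sin j\omega$ that equals $\omega$ near zero. Its coefficients decrease faster than any power of $j$, and differentiation at zero gives

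$$2\sum_j ja_j=1,\qquad \sum_j j^{p+1}a_j=0\quad(p=2,4,\dots). \tag{7}$$

This is the usual construction of a kernel of infinite order. For a unit vector $\xi$ and $h\in I$ put

$$\Delta_{h,M}(X,\xi)=\frac1h\sum_{j\le h^{-1/2}}a_j\operatorname{med}_{M/j^2}(X+jh\xi,\,X-jh\xi). \tag{8}$$

*Reference derivative.* Compute $\Delta_h=\Delta_{h,M_0}(X,\xi)$ for all $h\in I$. Following Lepski's rule $^{(12)}$, take the largest $\hat h\in I$ such that

$$|\Delta_{\hat h}-\Delta_h|\le2w(h)\quad\text{for all }h\in I,\ h\le\hat h,\qquad\text{where } w(h)=\frac{k^7}{h\sqrt T}. \tag{9}$$

Put $\Lambda(X,\xi)=\Delta_{\hat h}$.

Fix a sequence $Y_1,Y_2,\dots$ dense in $H$. Stage $k$ begins with a jump to the point $Z$ among $Y_1,\dots,Y_k$ for which $\operatorname{med}_{M_0}(Y_i,0)$ is smallest. Ties are always broken in a fixed order. Put $X^{(R)}=Z$. Steps $r=R,R-1,\dots,1$ are then carried out in this order, and step $r$ transforms $X=X^{(r)}$ into $X^{(r-1)}$.

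Write $r=(2i+1)2^{\nu(r)-1}$ with integers $i\ge0$, $\nu(r)\ge1$. A *mode* of step $r$ is a triple $(b,d,h)$ in which $d$ is a power of two and

$$b\le k,\qquad k^5\le d\le D_r=T^{(2/3)^{\nu(r)}},\qquad h\in I. \tag{10}$$

To a mode we attach the $d$-dimensional subspace $V$ spanned by $X$ and the first $d-1$ vectors of basis $b$. If $X$ lies in the span of these vectors, we take the first $d$ vectors instead. A *trial* of the mode consists in drawing $\xi$ uniformly from the unit sphere of $V$ and computing

$$\Delta=\Delta_{h,M}(X,\xi),\qquad M=\frac{T}{r^2d}.$$

The step has four parts.

1. For each mode make $k^2$ independent trials, computing also $\Lambda(X,\xi)$ in each. The *score* of the mode is the average of $\sqrt d\,\Lambda(X,\xi)\operatorname{sign}\Delta$ over these trials.

2. For the mode with the largest score make $d$ new trials $(\xi_i,\Delta_i)$ and put
$$g=\sum_{i=1}^d\xi_i\operatorname{sign}\Delta_i,\qquad v=g/\|g\|. \tag{11}$$

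3. Among the numbers $\eta=2^{-i}$ in $[1/T,1/k]$ find the largest for which $\Lambda(X-\eta v,v)>0$. Put $X'=X-\eta v$.

4. If $\operatorname{med}_{M_0}(X',Z)\le1/k$, set $X^{(r-1)}=X'$.

If there is no mode, if $g=0$, if no $\eta$ qualifies, or if the last test fails, set $X^{(r-1)}=X$. Sign steps such as those summed in (11) appear in $^{(13)}$, and their combination with jumps in $^{(1)}$.

Let $X_n$ be the point $X^{(0)}$ of the last stage completed within the first $n$ measurements, with $X_n=0$ if there is none. The process uses no information about $f$ or about the law of $y$.

**Theorem 1.** *Let the law of the errors be arbitrary, and let $f$ be continuous at $X^*$ and satisfy* (1).

(a) *With probability one, $X_n\to X^*$, and the proportion of the first $n$ measurements made outside any given neighbourhood of $X^*$ tends to zero.*

(b) *Suppose also that* (2)–(5) *hold and that $t_d=O(d^{-s})$ for some $s>0$. Then there is a nonrandom constant $C$, depending on the problem, such that with probability one*

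$$\limsup_{n\to\infty}\frac{\|X_n-X^*\|}{\rho_n}\le C.$$

By a *procedure* we mean any measurable, possibly randomized, rule that chooses each point of measurement, and an estimate $X_n$ after $n$ measurements, from the results obtained so far.

**Theorem 2.** *Let the errors be standard normal. Fix $\beta\ge2$, a basis and a regular sequence $t_d$. There is $c>0$ with the following property. For every procedure there is a functional satisfying* (1)–(3) *and* (5) *for which, with probability one,*

$$\liminf_{n\to\infty}\frac{\|X_n-X^*\|}{\rho_n}\ge c.$$

*The radius of $U$ and the constants in* (2), (3), (5) *do not depend on the procedure.*

In particular, for $t_d=d^{-s}$ the optimal order is $n^{-\kappa}$, where

$$\frac1\kappa=\frac{2\beta}{\beta-1}+\frac2s .$$

**3°.** We prove Theorem 1. The letters $c,C$ denote positive nonrandom constants that may change from line to line. They do not depend on the stage, the step, the mode or the current point. The number $k$ is always taken sufficiently large.

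We first count the measurements. Every $M$ used in (8) is at least $T^{1/3}/k^6$, and the sum has at most $T^{1/6}$ terms. Hence (8) takes between $2M$ and $6M$ measurements, and $\Lambda$ takes at most $6kM_0$.

A step has at most $k^3$ modes, so its first part has at most $k^5$ trials. Since $d\ge k^5$, the trials of step $r$ take at most $12T/r^2$ measurements in all. The reference derivatives of the whole stage take at most $k^3(k^5+k)\cdot6kM_0=o(T)$. The jump and the tests in part 4 also take $o(T)$. Part 2 of step $r=1$ takes at least $2T$. Therefore

$$\text{stage }k\text{ takes between }2T\text{ and }CT\text{ measurements.} \tag{12}$$

**Lemma 1.** *For any law of $y$ there is $c>0$ such that, for all $X,X'$, all $M>0$ and $0<u\le1$,*

$$P\big(|\operatorname{med}_M(X,X')-f(X)+f(X')|>u\big)\le2e^{-cMu^2}.$$

*Proof.* Choose $A\ge1$ with $P(|y|\le A)\ge1/2$, and split $[-A,A]$ into at most $3A/u$ intervals of length at most $u$. By the Cauchy–Schwarz inequality, two independent errors $y,y'$ fall into the same interval with probability at least $u/(12A)$. The difference $y-y'$ is symmetric, so

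$$P(y-y'>u)=P(y-y'<-u)\le\frac12-\frac{u}{24A}. \tag{13}$$

If the median errs by more than $u$, one of these two events occurs in at least half of the pairs. Hoeffding's inequality gives the result. ∎

By Lemma 1 and the Borel–Cantelli lemma, almost surely, for large $k$ all comparisons in the jump and in part 4 have error at most $1/(2k)$. Then

$$f(Z)\le\min_{i\le k}f(Y_i)+\frac1k,\qquad f(X^{(r)})\le f(Z)+\frac{3}{2k}\quad(0\le r\le R).$$

Since the $Y_i$ are dense and $f$ is continuous at $X^*$, the minimum tends to $f(X^*)$. By (1),

$$\max_r\|X^{(r)}-X^*\|\to0\quad\text{almost surely as }k\to\infty. \tag{14}$$

Apart from the $o(T)$ measurements of the jump, every measurement of the stage is made within distance $k^{-1}+k^{-1/2}$ of some $X^{(r)}$. Together with (12), this proves part (a).

Assume now the conditions of part (b). By (2), the derivatives of $f$ up to order $\ell$ are bounded on $U$, and $\nabla f$ has a Lipschitz constant $K$ there. For $X\in U$ write $G=\nabla f(X)$ and $q=\|X-X^*\|$. Then

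$$\|G\|\le Kq,\qquad mq^2/2\le f(X)-f(X^*)\le Kq^2/2. \tag{15}$$

Let $U_0$ be the ball concentric with $U$ of half its radius.

We use two standard inequalities ($^{(14)}$, §§5.1 and 2.6). If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $\varphi$ is odd with Lipschitz constant 1, then

$$P\big(\sqrt d\,|\varphi(\xi)|>x\big)\le2e^{-cx^2}. \tag{16}$$

If $P(|W|>x\sigma)\le2e^{-cx^2}$ for all $x>0$, then the average $\overline W$ of $N$ independent copies of $W$ satisfies

$$P\big(|\overline W-EW|>x\sigma\big)\le2e^{-c'Nx^2}, \tag{17}$$

where $c'>0$ depends only on $c$. Concentration on the sphere is applied to difference quotients in a similar way in $^{(8,10)}$.

**Lemma 2.** *Let $X\in U_0$. Let $\xi$ be uniform on the unit sphere of a subspace of dimension $d\le T^{2/3}$, or let $\xi$ be a fixed unit vector and $d=1$. If $h\in I$ and $1\le x\le h\sqrt M$, then with probability at least $1-Ce^{-cx^2}$*

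$$|\Delta_{h,M}(X,\xi)-(G,\xi)|\le Cx\Big(\frac{h^{\beta-1}}{\sqrt d}+\frac1{h\sqrt M}\Big). \tag{18}$$

*With probability at least $1-Ce^{-ck^2}$,*

$$\sqrt d\,|\Lambda(X,\xi)-(G,\xi)|\le6k^7(d/T)^\gamma. \tag{19}$$

*Proof.* All points in (8) lie in $U$, since $jh\le k^{-1/2}$. For $\|\xi\|\le1$, let $B(\xi)$ be the expression (8) with exact differences in place of medians, minus $(G,\xi)$. The function $B$ is odd, and

$$\nabla B(\xi)=\sum_{j\le h^{-1/2}}ja_j\big[\nabla f(X+jh\xi)+\nabla f(X-jh\xi)\big]-G.$$

By Taylor's formula and (2),

$$\nabla f(X+u\xi)=\sum_{p=0}^{\ell-1}u^pG_p+O(|u|^{\beta-1}),\qquad G_0=G,\quad\|G_p\|\le C.$$

Substitute this into $\nabla B$. The terms with odd $p$ cancel. By (7), the terms with even $p$, together with $-G$, leave only the tails $-2h^pG_p\sum_{j>h^{-1/2}}j^{p+1}a_j$. These are $O(h^{\beta-1})$ because the $a_j$ decrease rapidly. The remainders contribute at most $Ch^{\beta-1}\sum_j j^\beta|a_j|$.

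Thus $B$ has Lipschitz constant $Ch^{\beta-1}$. The first term of (18) follows from (16) or, for fixed $\xi$, from $B(0)=0$.

For $j\le h^{-1/2}$ we have $xj^2/\sqrt M\le1$. By Lemma 1, the $j$th median in (8) errs by more than $xj^2/\sqrt M$ with probability at most $2e^{-cx^2j^2}$. Summing over $j$ and using $\sum_j j^2|a_j|<\infty$ gives the second term of (18).

To prove (19), let $h_0$ be the largest number $2^{-i}$ not exceeding $(d/T)^{1/(2\beta)}$. It lies between $T^{-1/4}/2$ and $T^{-1/(6\beta)}$, so $h_0\in I$. For $h\le h_0$ we have $h^{\beta-1}/\sqrt d\le1/(h\sqrt T)$.

Apply (18) with $M=M_0$ and $x=k$, which is allowed because $h\sqrt{M_0}\ge T^{1/6}/k^5$. With the stated probability, $|\Delta_h-(G,\xi)|\le w(h)$ for all $h\in I$ with $h\le h_0$. Then $h_0$ satisfies (9), so $\hat h\ge h_0$, and $|\Lambda-(G,\xi)|\le3w(h_0)$. This gives (19). ∎

We next single out the dimension that would be used if $\beta$ and $t_d$ were known. Let $d_*$ be the least power of two with $(d_*^2/T)^\gamma\ge t_{d_*}$, and put

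$$\delta=(d_*^2/T)^\gamma,\qquad\tau=\delta/k^2.$$

By (4), $t_d\ge cd^{-\log_2(1/\lambda)}$. Hence $d_*\ge T^\alpha$ for some constant $\alpha>0$. Minimality of $d_*$ gives $4^{-\gamma}\delta<t_{d_*/2}\le t_{d_*}/\lambda$. Considering $d\le d_*$ and $d>d_*$ separately in (6) shows that $\rho_T\ge t_{d_*}$. Consequently

$$t_{d_*/2}\le C\delta,\qquad\delta\le C\rho_T,\qquad T^{-1/2}\le\delta\le CT^{-\alpha s},\qquad T^\alpha\le d_*\le T^{1/2}. \tag{20}$$

Let $\nu_*$ be the largest integer $\nu$ with $T^{(2/3)^\nu}\ge d_*$. By (20), $1\le\nu_*\le C$. Call step $r$ *favourable* if $\nu(r)=\nu_*$. The favourable steps are

$$r_i=(2i+1)2^{\nu_*-1},\qquad i=0,1,\dots,$$

and for them $d_*\le D_r<d_*^{3/2}$. The right side of (19) satisfies

$$6k^7(d/T)^\gamma\le6k^7d_*^{-\gamma/2}\delta\le\tau\qquad\text{for }d\le d_*^{3/2}. \tag{21}$$

This covers all modes of a favourable step. With $d=1$ it also covers part 3 of every step.

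**Lemma 3.** *There are constants $C_1\ge1$ and $c_1>0$ with the following property. Suppose a favourable step $r$ starts at $X\in U_0$ with $q\ge C_1r\delta$. Then, with conditional probability at least $1-Ce^{-ck^2}$ given the past, $g\ne0$ and $(G,v)\ge c_1q$.*

*Proof.* For a trial of a given mode put

$$\zeta=\sqrt d\,(G,\xi),\qquad W=\zeta\operatorname{sign}\Delta,\qquad S=EW.$$

We first exhibit a mode with large $S$. Take the basis for which (5) holds, $d=d_*$, and the largest $h=2^{-i}$ not exceeding $\delta^{1/(\beta-1)}=(d_*^2/T)^{1/(2\beta)}$. Since $h\ge T^{-1/4}/2$ and (20) holds, this triple satisfies (10).

Let $\Pi$ be the projection onto its subspace $V$. We have $\Pi X=X$, and $\|X^*-\Pi X^*\|\le Ct_{d_*/2}\le C\delta$. By (3) and (15),

$$mq^2\le(G,X-X^*)=(\Pi G,X-X^*)-(G,X^*-\Pi X^*)\le q\|\Pi G\|+Cq\delta.$$

Hence $\|\Pi G\|\ge mq-C\delta$. Also $E\zeta^2=\|\Pi G\|^2$ and $E\zeta^4\le3\|\Pi G\|^4$, so Hölder's inequality gives $E|\zeta|\ge\|\Pi G\|/\sqrt3$.

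For this mode $h^{\beta-1}\le\delta$ and $\sqrt d/(h\sqrt M)\le2r\delta$. In particular $h\sqrt M\to\infty$ uniformly in $r\le R$. By (18) with a sufficiently large constant $x$, the event $\mathcal B=\{|\sqrt d\,\Delta-\zeta|>Cr\delta\}$ has probability at most $1/100$. Outside $\mathcal B$, the signs of $\Delta$ and $\zeta$ can differ only when $|\zeta|\le Cr\delta$. Therefore

$$W\ge|\zeta|-2Cr\delta-2|\zeta|\mathbf 1_{\mathcal B}.$$

By the Cauchy–Schwarz inequality, the value $S_*$ of $S$ for this mode satisfies

$$S_*\ge\Big(\frac1{\sqrt3}-\frac15\Big)\|\Pi G\|-Cr\delta\ge\frac{mq}{3}-Cr\delta. \tag{22}$$

Now take an arbitrary mode. However large the error of its difference quotient may be, $|W|\le|\zeta|$. By (15) and (16), inequality (17) applies with $\sigma=Kq$. Thus an average of at least $k^2$ copies of $W$ is within $mq/24$ of $S$, except with probability $2e^{-ck^2}$.

Combine this with (19) and (21), and take a union bound over modes and trials. Except with probability $Ce^{-ck^2}$, every score is within $mq/24+\tau$ of the corresponding $S$. The selected mode then has $S\ge S_*-mq/12-2\tau$.

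Given the selected mode, the $d\ge k^2$ trials of part 2 are independent. So, except with probability $2e^{-ck^2}$,

$$\frac{(G,g)}{\sqrt d}=\frac1d\sum_{i=1}^dW_i\ge S_*-\frac{mq}8-2\tau\ge\frac{5mq}{24}-Cr\delta\ge\frac{mq}6, \tag{23}$$

provided $C_1$ is large enough.

It remains to bound $\|g\|$. For a unit vector $u\in V$, (16) gives $E\exp(\sqrt d\,|(\xi,u)|)\le e^{C_0}$ with an absolute constant $C_0$. Since $(g,u)\le\sum_i|(\xi_i,u)|$, Markov's inequality yields

$$P\big((g,u)>(C_0+3)\sqrt d\big)\le e^{-3d}.$$

The unit sphere of $V$ has a $1/2$-net of at most $5^d$ points, and $\|g\|$ is at most twice the maximum of $(g,u)$ over the net. Hence $\|g\|\le2(C_0+3)\sqrt d$, except with probability $e^{-d}$. Together with (23), this proves the lemma. ∎

A stage contains a number of operations polynomial in $k$. Apply Lemmas 2 and 3 conditionally on the past whenever their hypotheses hold, and use the Borel–Cantelli lemma and (14). Almost surely, in every sufficiently late stage:

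- all points $X^{(r)}$ and all points $X-\eta v$ examined in part 3 lie in $U_0$;
- every reference derivative in part 3 has error at most $\tau$;
- every comparison in part 4 has error at most $1/(2k)$;
- the conclusion of Lemma 3 holds at every favourable step with $q\ge C_1r\delta$.

Consider such a stage. If any step proposes $X'=X-\eta v$, then $(\nabla f(X'),v)\ge-\tau$. By (3), $f(X)\ge f(X')-\eta\tau+m\eta^2/2$, and so

$$f(X')\le f(X)-m\eta^2/4+\tau^2/m. \tag{24}$$

It follows that every proposed point satisfies $f(X')\le f(Z)+R\tau^2/m\le f(Z)+1/(2k)$, and passes the test in part 4.

Define

$$\Phi_r=f(X^{(r)})-f(X^*)+r\tau^2/m.$$

By (24), $\Phi_{r-1}\le\Phi_r-m\eta^2/4$, where $\eta=0$ if the point does not move. Thus $\Phi$ does not increase at any step, favourable or not. Note also that $R\tau^2/m\le\delta^2$.

Put $C_2=\max(2,KC_1^2)$. Suppose $r$ is favourable and $\Phi_r>C_2r^2\delta^2$. Then $f(X)-f(X^*)\ge\Phi_r/2$, and (15) gives $q^2\ge\Phi_r/K\ge C_1^2r^2\delta^2$. By Lemma 3,

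$$(\nabla f(X-\eta v),v)\ge c_1q/2>\tau\qquad\text{for }0\le\eta\le\min\{c_1q/(2K),\,1/k\}.$$

This minimum exceeds $1/T$, since $q\ge T^{-1/2}$. The $\eta$ chosen in part 3 is therefore at least half of it. Hence there is a constant $c_2\in(0,1)$ such that at every favourable step

$$\Phi_{r-1}\le\max\big\{\Phi_r-c_2\min(\Phi_r,k^{-2}),\ C_2r^2\delta^2\big\}. \tag{25}$$

For large $k$ we have $\Phi_R\le1$ and, by (20), $C_2R^2\delta^2\le k^{-2}$. Each half of the stage contains at least $ck^3$ favourable steps. By (25), $\Phi\le k^{-2}$ after the first half. In the second half, (25) reads

$$\Phi_{r-1}\le\max\{(1-c_2)\Phi_r,\ C_2r^2\delta^2\}.$$

Exactly $i$ favourable steps follow step $r_i$, and $r_i\le C(i+1)$. Since $\delta^2\ge2^{-k}$, we obtain

$$\Phi_0\le\max\Big\{(1-c_2)^{ck^3},\ C_2\delta^2\max_{i\ge0}(1-c_2)^ir_i^2\Big\}\le C\delta^2.$$

By (15) and (20), $\|X^{(0)}-X^*\|\le C\rho_T$. If $k$ is the last stage completed within $n$ measurements, then $n\le CT$ by (12), and $\rho_T\le C\rho_n$ by (6). Theorem 1 is proved.

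**4°.** We turn to Theorem 2. The elementary perturbation below, a linear form multiplied by a radial cutoff, is the one used in finite dimension in $^{(9)}$. We place independent Gaussian perturbations of this kind in orthogonal blocks, so that one functional is difficult for all large $n$. Randomizing over infinitely many scales is a known way to obtain lower bounds for a single instance; see $^{(15)}$.

Put $N_0=1$, and let $N_j$ be the least integer $N\ge2N_{j-1}$ with $t_N\le t_{N_{j-1}}/2$. Either $N_j=2N_{j-1}$, or $t_{N_j-1}>t_{N_{j-1}}/2$. In both cases (4) gives

$$\tfrac\lambda2\,t_{N_{j-1}}\le t_{N_j}\le\tfrac12\,t_{N_{j-1}}. \tag{26}$$

Let $H_j$ be the span of the basis vectors with indices in $(N_{j-1},N_j]$, and let $\Pi_j$ be the projection onto it. Its dimension $d_j$ satisfies $d_j\ge N_j/2\ge2^{j-1}$. For a small constant $\varepsilon>0$ put

$$\delta_j=\varepsilon t_{N_j},\qquad h_j=t_{N_j}^{1/(\beta-1)},\qquad n_j=\frac{d_j^2}{\delta_j^2h_j^2}.$$

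Choose a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. Choose a smooth convex function $Q$ on $[0,\infty)$, equal to $u^2/2$ for $u\le1$ and affine for $u\ge2$. For $\theta_j\in H_j$ with $\sum_j\|\theta_j\|<\infty$, put $\theta=\sum_j\theta_j$ and

$$f_\theta(X)=Q(\|X\|)-F(X),\qquad F(X)=\sum_jF_j(\Pi_jX),\qquad F_j(z)=(\theta_j,z)\,\chi\big(\|z\|^2/h_j^2\big). \tag{27}$$

We first show that $f_\theta$ satisfies the required conditions, with $X^*=\theta$, whenever

$$\|\theta_j\|\le2\delta_j\quad\text{for all }j. \tag{28}$$

For a unit vector $u$, each derivative of $z\mapsto(u,z)\chi(\|z\|^2)$ is bounded independently of the dimension. Scaling gives

$$\|F_j^{(p)}\|\le C(p)\,\varepsilon h_j^{\beta-p},\qquad p=0,1,2,\dots. \tag{29}$$

The $h_j$ decrease geometrically, so the series in (27) may be differentiated $\ell$ times term by term. By (29) with $p=\ell$ and $p=\ell+1$,

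$$\|F_j^{(\ell)}(z)-F_j^{(\ell)}(z')\|\le C\varepsilon\min\big(h_j^{\beta-\ell},\,h_j^{\beta-\ell-1}\|z-z'\|\big)\le C\varepsilon\|z-z'\|^{\beta-\ell}.$$

If $\ell\ge2$, then $\sum_j\|\Pi_ju_1\|\cdots\|\Pi_ju_\ell\|\le1$ for unit vectors $u_1,\dots,u_\ell$. So the same Hölder bound holds for $F^{(\ell)}$.

For every $\beta\ge2$, inequality (29) with $p=1,2$ and the orthogonality of the blocks show that $\|\nabla F\|\le C\varepsilon$ and that $\nabla F$ has Lipschitz constant $C\varepsilon$. This also gives the Hölder bound when $\ell=1$. Fix $\varepsilon\le1/16$ so small that both of these bounds are at most $1/4$.

We have $\|\theta\|\le1/4$ and $\|\theta_j\|<h_j/2$. Hence $\nabla F_j(\theta_j)=\theta_j$, and $\nabla f_\theta(\theta)=0$. On the unit ball $f_\theta$ satisfies (2), and (3) with $m=3/4$. Outside it, the radial derivative of $f_\theta$ is at least $3/4$. Thus (1)–(3) hold with $X^*=\theta$ and with $U$ of radius $1/2$. Finally, for $N_{j-1}\le d<N_j$,

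$$\|\theta-P_d\theta\|\le\sum_{i\ge j}2\delta_i\le4\delta_j\le t_d,$$

which is (5).

Now let the $\theta_j$ be independent centred Gaussian vectors, each coordinate of $\theta_j$ being independent with variance $\delta_j^2/d_j$. Then $\sum_j\|\theta_j\|<\infty$ almost surely, so (27) is defined. By Chebyshev's inequality, $P(\|\theta_j\|>2\delta_j)\le2/(9d_j)$. Hence (28) holds with probability at least $5/9$.

Run the given procedure on $f_\theta$. Fix $j$ and $n\le n_j$, and condition on the randomization of the procedure and on all blocks of $\theta$ other than $\theta_j$. The $i$th measurement, made at a point $x_i$, is then a known quantity plus $y_i-(\theta_j,z_i)$, where

$$z_i=\chi\big(\|\Pi_jx_i\|^2/h_j^2\big)\,\Pi_jx_i,\qquad\|z_i\|\le h_j.$$

Each $z_i$ is determined by the earlier measurements. By Bayes' formula, the conditional law of $\theta_j$ after $n$ measurements is Gaussian, with inverse covariance

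$$\frac{d_j}{\delta_j^2}\,\mathrm{Id}+\sum_{i\le n}z_i\otimes z_i.$$

The trace of this operator is at most $d_j^2/\delta_j^2+nh_j^2\le2d_j^2/\delta_j^2$. By the inequality of arithmetic and geometric means, its determinant is at most $(2d_j/\delta_j^2)^{d_j}$. So the conditional density of $\theta_j$ is at most $(d_j/(\pi\delta_j^2))^{d_j/2}$.

The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$, and $\Pi_jX_n$ is determined by the data on which we have conditioned. Therefore

$$P\big(\|X_n-\theta\|\le\delta_j/5\big)\le P\big(\|\Pi_jX_n-\theta_j\|\le\delta_j/5\big)\le(2e/25)^{d_j/2}\le2^{-d_j}.$$

By (4), $n_j$ is bounded by a constant times a fixed power of $d_j$, so $\sum_jn_j2^{-d_j}<\infty$. By the Borel–Cantelli lemma, almost surely

$$\|X_n-\theta\|>\delta_j/5\quad\text{for all large }j\text{ and all }n\le n_j. \tag{30}$$

By Fubini's theorem, there is a fixed $\theta$ satisfying (28) for which (30) holds with probability one.

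The numbers $n_j$ tend to infinity. For large $n$, let $j$ be the least index with $n\le n_j$. Since $n>n_{j-1}$,

$$N_{j-1}^2/n\le4\delta_{j-1}^2h_{j-1}^2\le t_{N_{j-1}}^{1/\gamma}.$$

Taking $d=N_{j-1}$ in (6) and using (26), we get $\rho_n\le2t_{N_{j-1}}\le4\delta_j/(\lambda\varepsilon)$. With (30), this proves Theorem 2 with $c=\lambda\varepsilon/20$.

**5°.** For the functionals of $^{(1)}$, part (a) of Theorem 1 applies with no additional assumption and needs no directions correlated with the gradient. The condition on the errors in item 4° of $^{(1)}$ is in fact no restriction, since (13) holds for every law.

If, in addition, $f''(X^*)$ is bounded below by a positive multiple of the identity and (5) holds with $t_d=d^{-s}$, part (b) gives

$$\|X_n-X^*\|=O\big(n^{-s/(4s+2)}\big)\quad\text{almost surely.}$$

This exponent cannot be increased in that class. Indeed, for $\beta>2$ the functional (27) is twice continuously differentiable with bounded first and second derivatives. It tends to infinity with $\|X\|$, and its gradient is bounded away from zero outside every neighbourhood of $X^*$. It thus meets the conditions on the functional in $^{(1)}$, with the limits at infinity read as lower limits. It remains to let $\beta\downarrow2$ in Theorem 2.

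A power rate requires some condition on the position of $X^*$. For example, Theorem 2 with $t_d=1/\ln(ed)$ gives an error of order at least $1/\ln n$, however large $\beta$ is.

Theorem 1 extends to a finite set of global minimizers. One replaces $\|X-X^*\|$ in (1) and in the conclusions by the distance to this set, and imposes the other assumptions at each of its points. By the analogue of (14) and the bound $\eta\le1/k$, every sufficiently late stage stays near a single minimizer after its jump, and the proof applies there.

The results are asymptotic. The powers of $k$ in 2° were chosen to keep the proof short, and we make no claim about moderate $n$. Unlike the process of $^{(1)}$, the present one stores a growing number of measurements.

### CITED LITERATURE

$^1$ E. M. Vaisbord, D. B. Yudin, Stochastic approximation for multiextremal problems in Hilbert space, *Dokl. Akad. Nauk SSSR* (1968).

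$^2$ L. Devroye, A. Krzyżak, Random search under additive noise, in *Modeling Uncertainty*, Kluwer, 2002, p. 383.

$^3$ Z. Zhou, J. C. Spall, arXiv:2610.33302 (2026).

$^4$ L. Goldstein, *J. Theoret. Probab.*, **1**, 189 (1988).

$^5$ C. Peixoto, D. Csillag, B. F. P. da Costa, Y. F. Saporito, arXiv:2512.20566 (2025).

$^6$ H. Huang, H. Kouhkouh, arXiv:2605.31565 (2026).

$^7$ B. T. Polyak, A. B. Tsybakov, *Problems Inform. Transmission*, **26**, No. 2, 126 (1990).

$^8$ A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov, *J. Mach. Learn. Res.*, **25**, No. 370 (2024).

$^9$ H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin, arXiv:2610.00276 (2026).

$^{10}$ T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov, arXiv:2610.05517 (2026).

$^{11}$ N. Kornilov, Y. Dorn, A. Lobanov et al., arXiv:2402.02461 (2024).

$^{12}$ O. V. Lepskii, *Theory Probab. Appl.*, **35**, 454 (1990).

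$^{13}$ V. Fabian, *Czechoslovak Math. J.*, **10**, 123 (1960).

$^{14}$ R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

$^{15}$ A. Antos, G. Lugosi, *Machine Learning*, **30**, 31 (1998).
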